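# PRECONDITIONED SAM WITH ADAM CAN DIVERGE ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a smooth convex loss, preconditioned sharpness-aware minimization (PSAM) moves in a descent direction at every radius $\rho$, provided that its perturbation and update use the same preconditioner. With Adam, the perturbation's preconditioner is one step old. We show that this lag can turn descent into divergence. For $0<\beta_1\le\beta_2$, $\beta_2\ge0.9$ and a small stability constant, we construct a smooth, convex, coercive loss that full-batch PSAM with Adam drives to infinity. This happens at every large radius and every small constant step size, after a warm start of any length, and from every non-optimal point near one of the minimizers. We also determine how much of the guarantee survives. In the same regime, with $\beta_1$ fixed and the step size tending to zero, the slope along the perturbation direction has a worst-case floor of $\Theta((1-\beta_2)L\rho)$ over convex, $L$-smooth, Lipschitz losses that are bounded below. Ordering the update as in ADOPT removes this floor.

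## 1 INTRODUCTION

Sharpness-aware minimization (SAM) (Foret et al., 2021) looks for flat minimizers by evaluating the gradient at a perturbed point. Preconditioned SAM (Singh et al., 2025) adapts the perturbation to the base optimizer. With gradient $g_t$ and preconditioner $P_t$, its idealized step is

$$x_{t+1}=x_t-\eta P_t^{-1}\nabla f\Big(x_t+\rho\frac{P_t^{-1}g_t}{\|P_t^{-1}g_t\|}\Big). \tag{1}$$

Anonymous (2026) observes that (1) is a SAM step in rescaled coordinates. That work deduces a descent property under quasiconvexity and calls a radius *admissible* if descent is guaranteed up to that radius. On a smooth convex loss, every radius is admissible.

The implemented method differs from (1). Adam's preconditioner $D_t$ depends on the perturbed gradient, so the perturbation has to use $D_{t-1}$. Anonymous (2026) treats this gap empirically, finding that the relative change of $D_t$ becomes small during training, and recommends a warm start. Do a warm start and a slowly changing preconditioner recover the guarantee?

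They do not, even without noise and with arbitrarily small steps. The perturbation favors coordinates whose second moment is small, and the perturbed gradient then raises the second moment of those coordinates. We build a convex loss on which this feedback sustains a wave that travels around the coordinates. Each coordinate sees rare large gradients of one sign and frequent small gradients of the other, which is the pattern known to mislead Adam (Reddi et al., 2018).

We prove the following for full-batch training with a constant step size.

- **Divergence.** For $0<\beta_1\le\beta_2$, $\beta_2\ge0.9$ and a small stability constant, PSAM with Adam diverges on an explicit smooth convex loss in dimension $O(1/(1-\beta_2))$. The result covers all large radii, all small step sizes and all warm starts (Theorem 4.1).
- **A matching guarantee.** On convex, $L$-smooth, Lipschitz losses that are bounded below, small steps bring the slope along the perturbation direction down to $O((1-\beta_2)L\rho/(1-\beta_1))$, in any dimension. For fixed $\beta_1$, our example attains this order (Theorem 5.3, Corollary 5.4). No dimension-free bound of this form holds for the gradient norm (Proposition 5.5).
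- **A repair.** On the same class, preconditioning with $D_{t-1}$ before taking the momentum average gives stationarity at every radius (Proposition 6.1).

These results do not contradict the theorems of Anonymous (2026), which assume a shared preconditioner. They show what is lost when that assumption is dropped.

## 2 RELATED WORK

**Convergence of SAM.** On smooth convex losses, deterministic SAM satisfies a descent lemma (Dai et al., 2023) and reaches stationarity at any constant radius (Si & Yun, 2023; Khanh et al., 2024). The floors of Si & Yun (2023) that persist for small steps require noise, nonconvexity or nonsmoothness. SAM also oscillates on quadratics at a fixed step size (Adly & Le, 2026; Oikonomou & Loizou, 2026), but the amplitude shrinks with the step size. Our example is deterministic, smooth and convex, and its loss is unbounded along the run however small the step is.

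**Preconditioned SAM.** The guarantees of Sun et al. (2024) for adaptive updates and of Zhang et al. (2025) for preconditioned perturbations use a shrinking radius. The closest work is Anonymous (2026), which allows a constant radius. Its counterexample is a single ascent step, caused by pairing a *Euclidean* perturbation with a preconditioned update. Its Appendix D.1 suggests that feeding the perturbed gradient into the preconditioner explains some failures of PSAM at large radii. We prove that this feedback can cause failure. We know of no earlier divergence result, or tight floor, for PSAM with Adam.

**Counterexamples for Adam.** Reddi et al. (2018) showed that Adam discounts rare large gradients and can therefore move the wrong way. Zhang et al. (2022) give finite-sum examples, and Heilman & Mohanty (2026) cover all $\beta_1,\beta_2$ in the online setting. We borrow this mechanism. In those works, changing loss functions supply the harmful sequence. Here the algorithm has to generate it from one convex function. Noise-free examples for Adam itself include limit cycles on quadratics (Bock & Weiß, 2019) and divergence on a nonconvex function (Toint, 2023). Our repair uses the delayed second moment of AdaShift (Zhou et al., 2019) and the update order of ADOPT (Taniguchi et al., 2024).

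## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $g_t=\nabla f(x_t)$. Squares and square roots of vectors are entrywise.

**PSAM with Adam.** We study the algorithm in Appendix A.2 of Anonymous (2026), with no weight decay unless stated. Fix $\beta_1,\beta_2\in[0,1)$, a stability constant $c>0$, a step size $\eta>0$ and a warm-start length $t_0\ge0$. Start from $m_0=v_0=0$ and $D_0=cI$. For $t\ge1$, set

$$p_t=D_{t-1}^{-1}g_t,\qquad u_t=p_t/\|p_t\|,\qquad g_t^+=\begin{cases}g_t,&t\le t_0,\\ \nabla f(x_t+\rho u_t),&t>t_0,\end{cases}$$

with $u_t=0$ if $g_t=0$. Then update

$$\begin{aligned} m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t^+, & \hat m_t&=m_t/(1-\beta_1^t),\\ v_t&=\beta_2v_{t-1}+(1-\beta_2)(g_t^+)^2, & \hat v_t&=v_t/(1-\beta_2^t),\\ D_t&=\mathrm{Diag}(\sqrt{\hat v_t}+c), & x_{t+1}&=x_t-\eta D_t^{-1}\hat m_t. \end{aligned} \tag{2}$$

We abbreviate $\delta=1-\beta_2$ and $\alpha_j=(1-\beta_1)\beta_1^j$.

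**Slope and drift.** The *slope* of the loss along the perturbation direction is

$$s_t=\langle g_t,u_t\rangle=\|g_t\|\cos\big(g_t,D_{t-1}^{-1}g_t\big).$$

The cosine is the alignment measured by Anonymous (2026). That work monitors the preconditioner through $\mathrm{Drift}_t=\|D_t-D_{t-1}\|_F/\|D_{t-1}\|_F$.

**Moreau envelope.** The envelope of a convex, $G$-Lipschitz function $F$ is $f(x)=\min_y\{F(y)+\frac12\|x-y\|^2\}$. It is convex, $1$-smooth and $G$-Lipschitz, and $f\ge F-G^2/2$. Its gradient is $x-y$, where $y$ is the minimizing point (Moreau, 1965).

## 4 DIVERGENCE UNDER A STALE PRECONDITIONER

### 4.1 THE LOSS

Let $0.9\le\beta_2<1$, and put

$$K=2\lceil15/\delta\rceil,\qquad n=5K,\qquad \rho_0=60\sqrt n.$$

Split the coordinates of $\mathbb R^n$ into $K$ consecutive groups of five. Let $\mathbf 1_k$ be the indicator vector of group $k$, with indices modulo $K$. Let $\mathbf 1$ be the all-ones vector and $\mathbf 1_*=\mathbf 1-e_n$. Define

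$$a=\gamma\mathbf 1_*,\qquad w_k=\mathbf 1_k-\tfrac12\mathbf 1_{k-1}-\nu\mathbf 1,\qquad \gamma=\frac5{4(n-1)},\qquad\nu=\frac5{4n}.$$

Our loss $f$ is the Moreau envelope of

$$F(x)=\max\Big\{|\langle a,x\rangle|,\ \ \max_k\langle w_k,x\rangle-15,\ \ \|x\|_\infty-15\Big\}. \tag{3}$$

We have $\|a\|\le1$ and $\|w_k\|^2=5(\frac54-\frac34\nu)$, so every piece of $F$ is $\frac52$-Lipschitz. Thus $f$ is convex, $1$-smooth, Lipschitz and coercive, with minimum $f(0)=0$.

Since $\langle a,\mathbf 1\rangle=\langle w_k,\mathbf 1\rangle=\frac54$, the graph contains a valley that rises along $\mathbf 1$. Away from the minimizers, the gradient on the valley floor is $a$. The walls have gradients $w_1,\dots,w_K$.

### 4.2 THE DIVERGENCE THEOREM

**Theorem 4.1 (Divergence on a convex loss).** *Let $0<\beta_1\le\beta_2$ and $0.9\le\beta_2<1$. There is $\eta_0>0$, depending only on $\beta_1,\beta_2$, with the following property. Run (2) on $f$ with any*

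$$\rho\ge\rho_0,\qquad 0<\eta\le\eta_0,\qquad 0<c\le1/K,\qquad t_0\ge0,$$

*from any $x_1$ that has $\|x_1\|_\infty\le1/50$ and is not a minimizer. Then:*

*(a) $f(x_t)/t\to\frac54\sigma\eta$, where $\sigma=\sigma(\beta_1,\beta_2,c)\ge1/(n\sqrt\delta)$;*

*(b) $\liminf_t s_t\ge10^{-6}\delta\rho_0$;*

*(c) $\limsup_t\mathrm{Drift}_t\le\sqrt{2\delta}$ and $D_{t+K}-D_t\to0$.*

*If $t_0=0$ and $\langle a,x_1\rangle>0$, then $\beta_1=0$ is also allowed, and the loss increases at every step.*

Appendix A gives the proof. Its idea is that the iterates stay on the valley floor while the perturbed points visit the walls in turn. The gradient $w_k$ raises the second moment of group $k$, so the next perturbation is small on group $k$ and large on group $k+1$. The term $\mathbf 1_{k+1}-\frac12\mathbf 1_k$ detects this edge, and the next gradient is $w_{k+1}$. The zero entry of $a$ provides the first edge. Each positive gradient entry is divided by the large second moment that it has just created. The background $-\nu\mathbf 1$ mostly acts after that moment has decayed, so it prevails and carries the iterate uphill.

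Every radius is admissible for this loss, and the conclusion holds after any warm start. By (c), the limiting step-wise drift tends to zero as $\beta_2\to1$. The last sentence of the theorem shows that momentum is not the cause. Weight decay bounds the iterates, but it does not stop the wave.

**Proposition 4.2 (Weight decay).** *In Theorem 4.1, take $t_0=0$ and $\langle a,x_1\rangle>0$, and add $-\eta\lambda x_t$ to the update, where $0<\eta\lambda<1$. Then every limit point of $(x_t)$ lies within $C\eta$ of $(\sigma/\lambda)\mathbf 1$, where $C$ depends only on $\beta_1,\beta_2$.*

## 5 THEORY UNDER A STALE PRECONDITIONER

We now show that, for fixed $\beta_1$, the slope in Theorem 4.1(b) has the largest possible order.

### 5.1 STATIONARITY

**Assumption 5.1 (Convex objective).** *$f$ is convex and $L$-smooth, $\|\nabla f\|\le G$, and $\Delta=f(x_1)-\inf f<\infty$.*

An entry of Adam's preconditioner can grow by a large factor in one step, but it can only shrink slowly. The next lemma needs only this one-sided control.

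**Lemma 5.2 (Cost of staleness).** *Let $f$ be convex and $L$-smooth, with $g=\nabla f(x)\ne0$. Let $P,P'$ be positive diagonal matrices with $P'\succeq bP$, where $b\ge0$. Put $p=P^{-1}g$, $q=P'^{-1}g$ and $g^+=\nabla f(x+\rho'p/\|p\|)$, where $0\le\rho'\le\rho$. Then*

$$\langle q,g^+\rangle\ge\langle q,g\rangle-\frac{L\rho}2\Big[(1-b)\|q\|+b\big(\|p\|-\|q\|\big)\Big]. \tag{4}$$

*Proof.* Let $u=p/\|p\|$ and $h=g^+-g$. Cocoercivity of $\nabla f$ gives $\|h\|^2\le L\rho'\langle h,u\rangle\le L\rho\langle h,u\rangle$. Hence $\|h-\frac{L\rho}2u\|\le\frac{L\rho}2$, and so

$$\langle q,h\rangle\ge-\tfrac{L\rho}2\big(\|q\|-\langle q,u\rangle\big).$$

In each coordinate, $p_iq_i\ge bq_i^2$. Therefore $\langle q,u\rangle\ge b\|q\|^2/\|p\|\ge b(2\|q\|-\|p\|)$, which gives (4). □

Along a trajectory, $q$ is almost the next value of $p$, so the last term in (4) telescopes. The coefficient that remains after averaging over momentum is

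$$\chi=\frac{1-\sqrt{\beta_2}}{1-\beta_1\sqrt{\beta_2}}\le\frac{1-\beta_2}{1-\beta_1}.$$

**Theorem 5.3 (Stationarity with a stale preconditioner).** *Under Assumption 5.1, let $\beta_1,\beta_2\in[0,1)$, $c>0$ and $\rho\ge0$. There is $C=C(L,G,c,\rho,\beta_1,\beta_2)$ such that, for all $t_0\ge0$, $\eta>0$ and $T\ge1$, the run (2) satisfies*

$$\frac1T\sum_{t=1}^T\|p_t\|\Big(s_t-\frac{\chi L\rho}2\Big)\le\frac\Delta{\eta T}+C\Big(\eta+\frac1T\Big). \tag{5}$$

*In particular, $\liminf_t s_t\le\frac12\chi L\rho+\sqrt{(G+c)C\eta}$.*

Appendix B.1 gives the proof. No bound on the drift is assumed, and the floor $\frac12\chi L\rho$ does not involve $G$, $c$ or the dimension. With $\beta_1=0.9$, we have $\chi\approx0.005$ at $\beta_2=0.999$ and $\chi\approx0.21$ at $\beta_2=0.95$. Since $\|p_t\|s_t\ge\|g_t\|^2/(G+c)$, the case $\rho=0$ shows that Adam alone approaches stationarity on the loss of Section 4 as $\eta\to0$.

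### 5.2 THE WORST-CASE FLOOR AND THE SAFE RADIUS

Fix $L,\rho,c,\beta_1,\beta_2,t_0$, and define

$$\Phi=\sup_{f,\,x_1}\ \limsup_{\eta\to0}\ \liminf_{t\to\infty}s_t,$$

where $f$ ranges over losses in any dimension that satisfy Assumption 5.1 for some $G$.

**Corollary 5.4 (Tight floor for fixed $\beta_1$).** *Let $0<\beta_1\le\beta_2$, $0.9\le\beta_2<1$ and $c\le L\rho/(12n^{3/2})$, with $n$ as in Section 4.1. Then*

$$10^{-6}(1-\beta_2)L\rho\ \le\ \Phi\ \le\ \frac{1-\beta_2}{2(1-\beta_1)}L\rho.$$

*Proof.* Theorem 5.3 gives the upper bound. For the lower bound, let $\Lambda=L\rho/\rho_0$ and use the $L$-smooth loss $(\Lambda^2/L)f(Lx/\Lambda)$, with $f$ from Section 4.1. In the variable $Lx/\Lambda$, the run is (2) on $f$ with radius $\rho_0$, step size $L\eta/\Lambda$ and stability constant $c/\Lambda\le1/K$. Slopes are multiplied by $\Lambda$, so Theorem 4.1(b) applies. □

In this regime, and for fixed $\beta_1$, the largest radius that guarantees reaching slope $s$ with small steps is therefore

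$$\rho=\Theta\Big(\frac{s}{(1-\beta_2)L}\Big).$$

For the idealized step (1), convexity imposes no such limit.

### 5.3 THE ROLE OF ALIGNMENT

The slope equals the gradient norm times the alignment. The alignment factor cannot be dropped from Corollary 5.4.

**Proposition 5.5 (Divergence at a relatively small radius).** *Let $\beta_1,\beta_2,c$ be as in Theorem 4.1, and let $\Gamma>0$. There are a loss satisfying Assumption 5.1 with $L=1$, a radius $\rho$ and a starting point with the following property. For $t_0=1$ and every sufficiently small $\eta$, the loss along (2) tends to infinity, and $\|g_t\|\ge\Gamma L\rho$ for all $t$.*

Appendix B.2 gives the construction, whose dimension grows with $\Gamma$. Anonymous (2026) argues heuristically that low alignment can enlarge the admissible radius. In the worst case, low alignment also permits divergence at radii far below $\|g_t\|/L$.

## 6 RESTORING THE GUARANTEE

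The perturbation cannot use $D_t$, but the update can use $D_{t-1}$. Following ADOPT (Taniguchi et al., 2024), keep $v_t$ and $D_t$ as in (2) and set

$$m_t=\beta_1m_{t-1}+(1-\beta_1)D_{t-1}^{-1}g_t^+,\qquad x_{t+1}=x_t-\eta m_t. \tag{6}$$

Each gradient is now paired with the preconditioner that produced its perturbation. The usual monotonicity argument for convex SAM (Dai et al., 2023; Si & Yun, 2023) then applies.

**Proposition 6.1 (No floor).** *Under Assumption 5.1, there is $C=C(L,G,c,\beta_1)$ such that, for all $\rho$, $\beta_2$, $t_0$, $\eta$ and $T$, the update (6) satisfies*

$$\frac1T\sum_{t=1}^T\|g_t\|^2\le(G+c)\Big[\frac\Delta{\eta T}+C\Big(\eta+\frac1T\Big)\Big].$$

*Proof.* Monotonicity of $\nabla f$ gives $\langle p_i,g_i^+\rangle\ge\langle p_i,g_i\rangle\ge\|g_i\|^2/(G+c)$. Each step has length at most $\eta G/c$, so $\|g_t-g_{t-j}\|=O(j\eta)$. Expanding $m_t$ therefore gives

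$$\langle g_t,m_t\rangle\ge\sum_{j<t}\alpha_j\frac{\|g_{t-j}\|^2}{G+c}-O(\eta).$$

The sum of the right side over $t\le T$ is $\sum_{t\le T}\|g_t\|^2/(G+c)-O(1+\eta T)$. Combine this with $f(x_{t+1})\le f(x_t)-\eta\langle g_t,m_t\rangle+O(\eta^2)$. □

## 7 CONCLUSION

The descent property of PSAM does not extend to its implementation with Adam. A one-step lag in the preconditioner can cause divergence on a smooth convex loss, whatever the warm start. For fixed $\beta_1$ and a small stability constant, the worst-case cost of the lag is a slope floor of order $(1-\beta_2)L\rho$. Reordering the update removes the floor without another gradient evaluation.

Our two bounds differ by a large absolute constant, which we have not optimized, and by the factor $1/(1-\beta_1)$. The sharp dependence on momentum remains open. The results concern worst-case, full-batch behavior. We ran no experiments, and we do not claim that the same wave causes the failures observed in neural networks.

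## A DETAILS FOR SECTION 4

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\beta_1,\beta_2$, and $\eta$ is small in terms of them. The dynamics use the radius only through the fact that a perturbation of norm at least $\rho_0$ has $\|\epsilon\|_\infty\ge60$. The radius may therefore vary between steps, as long as it is at least $\rho_0$. We will use

$$\delta\le0.1,\qquad 30\le K\delta\le30.2,\qquad \nu=\frac1{4K}<\gamma\le\frac1{3K}.$$

### A.1 GRADIENTS OF THE LOSS

**Lemma A.1 (Dominant piece).** *Let $F=\max_iF_i$ be a finite maximum of convex, $G$-Lipschitz functions. If $F_i(x)\ge F_j(x)+2G^2$ for all $j\ne i$, then the envelopes of $F$ and $F_i$ have the same value and gradient at $x$.*

*Proof.* Let $y$ minimize $F_i+\frac12\|x-\cdot\|^2$. Then $\|x-y\|\le G$, so each piece changes by at most $G^2$ between $x$ and $y$. Hence $F(y)=F_i(y)$. Since $F\ge F_i$, the point $y$ also minimizes $F+\frac12\|x-\cdot\|^2$. □

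For (3), a lead of $13$ suffices. Define

$$\mathcal T=\{\xi\mathbf 1+y:\ \xi\ge0,\ \|y\|_\infty\le0.1\},\qquad \phi_k(\epsilon)=\langle\mathbf 1_k-\tfrac12\mathbf 1_{k-1},\epsilon\rangle.$$

Let $\kappa(x)$ be $\langle a,x\rangle/\|a\|^2$ clipped to $[-1,1]$.

**Lemma A.2 (Floor and walls).**

*(a) For $x\in\mathcal T$, we have $\nabla f(x)=\kappa(x)a$. With $H=\langle a,x\rangle$, the value $f(x)$ is $H^2/(2\|a\|^2)$ if $|H|\le\|a\|^2$, and $|H|-\|a\|^2/2$ otherwise.*

*(b) If $\|x\|_\infty\le0.1$ and $Z\ge60$, then $\nabla f(x-Z\mathbf 1_*)=-a$.*

*(c) Let $x\in\mathcal T$ and $Z=\|\epsilon\|_\infty\ge60$. If $\phi_k(\epsilon)\ge3Z$ and $\phi_k(\epsilon)\ge\phi_i(\epsilon)+Z/2$ for all $i\neq k$, then $\nabla f(x+\epsilon)=w_k$.*

*Proof.* We have $\|a\|_1=\frac54$ and $\|w_k\|_1\le9$. At $x=\xi\mathbf 1+y\in\mathcal T$, the numbers $\langle a,x\rangle$ and $\langle w_k,x\rangle$ are therefore within $0.9$ of $\frac54\xi$. Both $|\langle a,x\rangle|$ and $\|x\|_\infty$ are at most $\frac54\xi+0.9$.

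(a) The piece $|\langle a,\cdot\rangle|$ leads by at least $15-1.8$. Its envelope has the stated value and gradient.

(b) At $x-Z\mathbf 1_*$, the inner product with $a$ is at most $-\frac54Z+0.9<-\|a\|^2$. Since $\langle w_k,\mathbf 1_*\rangle\ge\frac14$, all other pieces are at most $Z-14$. So $|\langle a,\cdot\rangle|$ leads by more than $13$, and its envelope has gradient $-a$.

(c) We have $\langle w_k,\epsilon\rangle\ge3Z-\nu nZ=\frac74Z$, while $|\langle a,\epsilon\rangle|\le\frac54Z$. Thus $\langle w_k,\epsilon\rangle$ exceeds $|\langle a,\epsilon\rangle|$, $\|\epsilon\|_\infty$ and every other $\langle w_i,\epsilon\rangle$ by at least $Z/2$. By the triangle inequality, piece $k$ leads at $x+\epsilon$ by at least $Z/2-15-1.8>13$. □

### A.2 BEFORE THE WAVE STARTS

For any sequence of gradients fed to Adam,

$$x_{t+1}-x_t=-\eta\sum_{j<t}\frac{\alpha_j}{1-\beta_1^t}D_t^{-1}g^+_{t-j},\qquad \Big\|\frac{\alpha_j}{1-\beta_1^t}D_t^{-1}g^+_{t-j}\Big\|_\infty\le\frac{\beta_1^{j/2}}{\sqrt\delta}. \tag{7}$$

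The bound follows from $\hat v_t\ge\delta\beta_2^j(g^+_{t-j})^2$ and $\beta_1\le\beta_2$. It has two consequences. Each step has size $O(\eta)$. Also, the gradients received before any given time contribute $O(\eta)$ in total to all steps from that time on.

Write $H_t=\langle a,x_t\rangle$. By Lemma A.2(a), the hypothesis on $x_1$ gives $0<|H_1|\le1/40$. Let $t_1$ be the first $t>t_0$ with $H_t>0$.

**Lemma A.3 (Entry).** *The time $t_1$ is finite and $\|x_{t_1}\|_\infty\le0.07$. Moreover $m_{t_1-1}=M\mathbf 1_*$ and $v_{t_1-1}=V\mathbf 1_*$, where*

$$|M|\le\gamma,\qquad 0\le V\le\gamma^2,\qquad M\le C(H_{t_1}+\eta).$$

*Proof.* *Step 1: the run is one-dimensional.* We claim that $\|x_t\|_\infty\le0.07$ for $t\le t_1$ and that $g_t^+=\kappa_ta$ for $t<t_1$. Here $\kappa_t=\kappa(x_t)$ if $t\le t_0$, and $\kappa_t=\operatorname{sign}H_t\in\{-1,0\}$ otherwise.

Suppose that $t<t_1$, that the bound on $x_t$ holds, and that all earlier gradients have this form. Then $D_{t-1}$ is constant on the support of $a$. If $t>t_0$ and $H_t<0$, the perturbation is $-Z\mathbf 1_*$ with $Z\ge60$. Lemma A.2(a,b) now gives the stated $g_t^+$ in every case. Hence the moments are multiples of $\mathbf 1_*$, and

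$$x_{t+1}=x_1+\tfrac45(H_{t+1}-H_1)\mathbf 1_*.$$

Suppose $H_{t+1}>0$, and let $i$ be the least index with $H_i,\dots,H_{t+1}>0$. Either $i=1$ or $H_i\le C\eta$. The gradients of steps $i,\dots,t$ can only lower $H$, and earlier gradients raise it by $O(\eta)$ in total. Thus $H_{t+1}\le|H_1|+C\eta$. The case $H_{t+1}<0$ is symmetric. It follows that $\|x_{t+1}\|_\infty\le0.06+C\eta\le0.07$, which closes the induction.

*Step 2: $t_1$ is finite.* Otherwise $H_t\le0$ for all $t>t_0$. Each such step with $H_t<0$ contributes at least $\eta(1-\beta_1)\|a\|^2/(\gamma+c)$ to $H$, through the term $j=0$ of (7). No gradient received after $t_0$ lowers $H$, and the remaining effect of the warm start is bounded. So there are only finitely many such steps.

Let $i$ be the least index from which $H_t$ is identically zero. Since $H_1\ne0$, we have $i\ge2$. The equality $H_{i+1}=H_i$ forces $m_i=0$, and $H_i=0$ forces $g_i^+=0$. As $\beta_1>0$, we get $m_{i-1}=0$. Then $H_{i-1}=H_i=0$, a contradiction. This is the only use of $\beta_1>0$.

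*Step 3: the moments.* The bounds on $|M|$ and $V$ follow from $|\kappa_t|\le1$. For $j\ge1$, we have $\kappa_{t_1-j}\le\max\{H_{t_1-j},0\}/\|a\|^2\le C(H_{t_1}+j\eta)$. Averaging with the momentum weights gives the last bound. □

### A.3 THE WAVE

Define a *scripted run* that starts from the state in Lemma A.3 and feeds Adam the vector $w_r$ at step $t_1+r-1$, for $r=1,2,\dots$. We analyze this run first and then show that PSAM follows it.

**Lemma A.4 (Scripted run).**

*(a) Let $r\ge0$ and $x\in\mathcal T$. If $\epsilon$ is a positive multiple of $D_{t_1+r-1}^{-1}a$ with $\|\epsilon\|\ge\rho_0$, then $\nabla f(x+\epsilon)=w_{r+1}$.*

*(b) For all $t\ge t_1$, we have $H_t>0$ and $H_t\ge H_{t_1}-C\eta$. If $M=0$, then also $\langle a,D_t^{-1}\hat m_t\rangle<0$.*

*(c) Uniformly in $r$, we have $x_{t_1+r}=x_{t_1}+\eta\sigma r\mathbf 1+O(\eta)$, where $\sigma=\sigma(\beta_1,\beta_2,c)\ge1/(n\sqrt\delta)$.*

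*Proof.* *Step 1: the second moments.* Fix $r\ge1$ and $t=t_1+r-1$. The *age* of group $k$ is $j=(r-k)\bmod K\in\{0,\dots,K-1\}$. This group received the entry $1-\nu$ at the lags $l\equiv j$, the entry $-\frac12-\nu$ at the lags $l\equiv j-1$, and $-\nu$ at all other lags $l<r$. On the support of $a$, its entries of $v_t$ therefore equal

$$v^{(j)}=\beta_2^rV+(1-\beta_2^r)\nu^2+\delta\big[(1-2\nu)A_j+(\tfrac14+\nu)A_{j-1}\big],\qquad A_j=\sum_{\substack{0\le l<r\\ l\equiv j \bmod K}}\beta_2^l.$$

Let $d_j=\sqrt{v^{(j)}}+c\sqrt{1-\beta_2^t}$. The corresponding entries of $D_t$ are $d_j/\sqrt{1-\beta_2^t}$. We claim that

$$d_1\ge\dots\ge d_{K-1},\qquad d_{l\bmod K}\ge\tfrac{10}{11}\sqrt{\delta\beta_2^l}\quad(0\le l<r),\qquad d_j\le\frac{\sqrt\delta}{50}\quad(j\ge K/2). \tag{8}$$

The first claim holds because $A_0\ge\dots\ge A_{K-1}$. The second comes from the entry $1-\nu\ge\frac{10}{11}$ received at lag $l$. For the third, $A_j$ and $A_{j-1}$ are at most

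$$\frac{\beta_2^{K/2-1}}{1-\beta_2^K}\le\frac{e^{-15}}{0.9(1-e^{-30})}<4\cdot10^{-7}.$$

Thus $v^{(j)}\le\gamma^2+10^{-6}\delta$, and $d_j\le\frac4{3K}+10^{-3}\sqrt\delta\le\frac{2\delta}{45}+10^{-3}\sqrt\delta\le\sqrt\delta/50$.

*Step 2: proof of (a).* The vector $\epsilon$ has $\epsilon_n=0$. On its other coordinates, it takes one value $z_k>0$ on each group $k$. Put $Z=\max_kz_k\ge60$. We check the hypotheses of Lemma A.2(c).

If $r=0$, all $z_k$ equal $Z$. Then $\phi_1=3Z$, $\phi_K=\frac32Z$, and every other $\phi_i$ equals $\frac52Z$.

If $r\ge1$, then $z_k$ is proportional to $1/d_j$, where $j$ is the age of group $k$. Group $r+1$ has age $K-1$ and group $r$ has age $0$. By (8), $z_{r+1}=Z$ and $z_r\le Z/40$. Therefore

$$\phi_{r+1}\ge4Z-\tfrac52z_r\ge\tfrac72Z,\qquad\phi_r\le5z_r\le Z/8.$$

Any other group $i$ has age between $1$ and $K-2$, so $z_{i-1}\ge z_i$. Hence $\phi_i\le5z_i-2z_{i-1}\le3Z$.

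*Step 3: proof of (b).* Write $m_t=\beta_1^rM\mathbf 1_*+\mu_r$, where $\mu_r=\sum_{l<r}\alpha_lw_{r-l}$. Entrywise,

$$\mu_r\le\sum_{l<r}\alpha_l\mathbf 1_{r-l}-\nu(1-\beta_1^r)\mathbf 1.$$

Since $\beta_1\le\beta_2$,

$$\sum_{l<r}\alpha_l\beta_2^{-l/2}\le(1-\beta_1)\sum_{l<r}\beta_1^{l/2}\le2(1-\beta_1^r).$$

At least $2K$ coordinates in the support of $a$ have age at least $K/2$. Combining these facts with (8) gives

$$\Big\langle\mathbf 1_*,\,D_t^{-1}\Big(\mu_r+\frac\nu2(1-\beta_1^r)\mathbf 1\Big)\Big\rangle\le\frac{(1-\beta_1^r)\sqrt{1-\beta_2^t}}{\sqrt\delta}\Big(5\cdot\frac{11}{10}\cdot2-\frac\nu2\cdot2K\cdot50\Big). \tag{9}$$

The last bracket equals $11-12.5<-1$. So the part $\mu_r$ of the momentum raises $H$ at every step.

By (7), the part $\beta_1^rM\mathbf 1_*$ changes $H$ by at most $C_1\eta$ in total, for a constant $C_1$. Hence $H_t\ge H_{t_1}-C_1\eta$, which is positive if $H_{t_1}>C_1\eta$. If instead $H_{t_1}\le C_1\eta$, Lemma A.3 gives $M\le C\eta\le(1-\beta_1)\nu/2$. In that case, and also when $M=0$, we have $\beta_1^rM\le\frac\nu2(1-\beta_1^r)$. Then (9) gives $\langle a,D_t^{-1}\hat m_t\rangle<0$, so $H$ increases at every step.

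*Step 4: proof of (c).* Define the $K$-periodic sequences

$$m_r^\infty=\sum_{l\ge0}\alpha_lw_{r-l},\qquad v_r^\infty=\delta\sum_{l\ge0}\beta_2^lw_{r-l}^2,\qquad\psi_r=\frac{m_r^\infty}{\sqrt{v_r^\infty}+c}.$$

Since $t\ge r$ and $\beta_1\le\beta_2$, both $\hat m_t-m_r^\infty$ and $\hat v_t-v_r^\infty$ are $O(\beta_2^r)$. All entries of $\hat v_t$ and $v_r^\infty$ are at least $\delta\nu^2$. Hence $D_t^{-1}\hat m_t=\psi_r+O(\beta_2^r)$, uniformly in $c$.

Each entry of $\psi_r$, including the $n$th, depends only on the age of its group. During one period, every group takes every age once. So the sum of $\psi_r$ over a period is $-K\sigma\mathbf 1$ for a scalar $\sigma$, and the partial sums of $D_t^{-1}\hat m_t+\sigma\mathbf 1$ are $O(1)$. This gives the expansion of $x_{t_1+r}$. Letting $r\to\infty$ in (9) gives $\langle\mathbf 1_*,\psi_r\rangle\le-1/\sqrt\delta$ for every $r$, and therefore $(n-1)\sigma\ge1/\sqrt\delta$. □

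### A.4 PROOF OF THEOREM 4.1

By Lemmas A.3 and A.4(c), the scripted iterates lie in $\mathcal T$. By Lemmas A.2(a) and A.4(b), the gradient at each of them is a positive multiple of $a$. Lemma A.4(a) then shows that the perturbed gradient computed by PSAM is the next vector of the script. By induction, the two runs coincide.

**Part (a).** We have $H_{t_1+r}=H_{t_1}+\frac54\eta\sigma r+O(\eta)$. For large $t$, Lemma A.2(a) gives $f(x_t)=H_t-\|a\|^2/2$.

**Part (b).** For large $t$, we have $g_t=a$, so $s_t=\gamma\|u_t\|_1$. In the periodic limit, $v^{(j+1)}\ge\beta_2v^{(j)}$, and so $d_{j+1}\ge\sqrt{\beta_2}\,d_j$. Let $u$ be a limit point of $(u_t)$. Its nonzero entries on the group of age $K-1-l$ are at least $\beta_2^{l/2}\|u\|_\infty$, and each group has at least four of them. Since $\|u\|_\infty\ge1/\sqrt n$,

$$\liminf_ts_t\ge\frac{4\gamma}{\sqrt n}\sum_{l<K}\beta_2^{l/2}\ge\frac5{\delta n^{3/2}}=\frac{\delta\rho_0}{12(n\delta)^2}\ge10^{-6}\delta\rho_0.$$

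Here we used $\sum_{l<K}\beta_2^{l/2}=(1-\beta_2^{K/2})(1+\sqrt{\beta_2})/\delta\ge1/\delta$ and $n\delta\le151$.

**Part (c).** The preconditioner converges to a $K$-periodic sequence. The entries of each $v_r^\infty$ sum to $\|w_1\|^2$, so the limiting preconditioners have squared Frobenius norm at least $\|w_1\|^2$. Moreover,

$$\big\|\sqrt{v_r^\infty}-\sqrt{v_{r-1}^\infty}\big\|^2\le\|v_r^\infty-v_{r-1}^\infty\|_1=\delta\|w_r^2-v_{r-1}^\infty\|_1\le2\delta\|w_1\|^2.$$

**The last assertion.** If $t_0=0$ and $H_1>0$, then $t_1=1$ and $M=V=0$, so Step 2 of Lemma A.3 is not needed. By Lemma A.4(b), $H_t$ is positive and strictly increasing. By Lemma A.2(a), so is $f(x_t)$. □

### A.5 PROOF OF PROPOSITION 4.2

Weight decay does not affect the moments of the scripted run. Put $\theta=1-\eta\lambda\in(0,1)$. The partial sums of $D_t^{-1}\hat m_t+\sigma\mathbf 1$ are $O(1)$, so summation by parts gives

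$$x_{t+1}=\theta^tx_1+\frac\sigma\lambda(1-\theta^t)\mathbf 1+O(\eta)\in\mathcal T.$$

By Lemma A.4(b) with $M=0$, we also have $H_{t+1}>\theta H_t>0$. As in Appendix A.4, PSAM follows the script. Now let $t\to\infty$. □

## B DETAILS FOR SECTION 5

### B.1 PROOF OF THEOREM 5.3

Here the constants in $O(\cdot)$ depend only on $L,G,c,\rho,\beta_1,\beta_2$. We have $cI\preceq D_t\preceq(G+c)I$ and $\|\hat m_t\|\le G$. Hence $N_t:=\|p_t\|\le G/c$ and $\|g_{t+1}-g_t\|=O(\eta)$.

Fix $0\le j<t$, and put $i=t-j$ and $b_j=\beta_2^{(j+1)/2}$. From $\hat v_t\ge v_t\ge\beta_2^{j+1}v_{i-1}$ we obtain

$$D_t\succeq b_j(1-\beta_2^{i-1})D_{i-1},$$

where the factor is zero for $i=1$. Apply Lemma 5.2 at $x_i$, with $P=D_{i-1}$ and $P'=D_t$. Warm-start steps correspond to $\rho'=0$, and (4) is trivial if $g_i=0$. The vector $q=D_t^{-1}g_i$ is within $O((j+1)\eta)$ of both $D_t^{-1}g_t$ and $p_{t+1}$. Since $\langle p_{t+1},g_{t+1}\rangle=N_{t+1}s_{t+1}$, this yields

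$$\langle D_t^{-1}g_t,g_{t-j}^+\rangle\ge N_{t+1}\Big(s_{t+1}-\frac{L\rho}2(1-b_j)\Big)-\frac{L\rho}2b_j\big(N_{t-j}-N_{t+1}\big)-O\big((j+1)\eta+\beta_2^{t-j-1}\big).$$

Sum over $j<t\le T$. The differences $N_{t-j}-N_{t+1}$ telescope to $O(j+1)$. Shifting the range of the first sum to $1,\dots,T$ costs $O(j+1)$. Thus

$$\sum_{t=j+1}^T\langle D_t^{-1}g_t,g_{t-j}^+\rangle\ge\sum_{t=1}^TN_t\Big(s_t-\frac{L\rho}2(1-b_j)\Big)-O\big((j+1)(1+\eta T)\big).$$

This also holds for $j\ge T$, because the left side is then zero and the sum on the right is $O(T)$.

Multiply by $\alpha_j$ and sum over $j\ge0$. We have

$$\sum_j\alpha_j(1-b_j)=1-\frac{(1-\beta_1)\sqrt{\beta_2}}{1-\beta_1\sqrt{\beta_2}}=\chi,\qquad \hat m_t=\sum_{j<t}\alpha_jg^+_{t-j}+O(\beta_1^t).$$

Therefore

$$\sum_{t=1}^T\langle g_t,D_t^{-1}\hat m_t\rangle\ge\sum_{t=1}^TN_t\Big(s_t-\frac{\chi L\rho}2\Big)-O(1+\eta T).$$

By $L$-smoothness, the left side is at most $\Delta/\eta+O(\eta T)$. This proves (5).

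Finally, suppose that $s_t\ge\frac12\chi L\rho+e$ for all large $t$, with $e>0$. For those $t$, we have $N_t\ge\|g_t\|/(G+c)\ge e/(G+c)$. Letting $T\to\infty$ in (5) gives $e^2\le(G+c)C\eta$. □

### B.2 PROOF OF PROPOSITION 5.5

Let $f$ and $F$ be as in Section 4.1. For an integer $J\ge2/\|a\|^2$, put $\rho=2\rho_0\sqrt J$ and $B=\Gamma\rho$. Choose $J$ so large that $\frac54\sigma J>B$. First consider the envelope of

$$\widetilde F(x^1,\dots,x^J,y)=\sum_{i=1}^JF(x^i)+By,$$

which is $\sum_if(x^i)+By-B^2/2$. Start every block at $\mathbf 1/50$, with $t_0=1$. The blocks then remain identical.

The coordinate $y$ always receives the gradient $B$. It moves by at most $\eta$ per step, and its entry of $p_t$ is $B/(B+c)\le1$ for $t\ge2$.

In each block, $H_2\ge1/40-C\eta>0$, so $t_1=2$. Along the scripted run, Lemma A.4(b) gives $H_t\ge1/40-C\eta>\|a\|^2$, so the block gradient is $a$. The block preconditioner is at most $2I$, because all scripted gradient entries have magnitude at most $1$. Hence each block of $p_t$ has norm $N\ge\|a\|/2$, and $JN^2\ge\frac12$. The perturbation of each block then has norm at least

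$$\frac{\rho N}{\sqrt{JN^2+1}}\ge\rho_0.$$

As in Appendix A.4, every block follows the script. The loss at time $t$ is therefore at least

$$By_1+\eta t\big(\tfrac54\sigma J-B\big)-C',$$

where $C'$ does not depend on $t$, $y_1$ or $\eta\le\eta_0$. This tends to infinity, and $\|g_t\|\ge B=\Gamma\rho$ throughout.

To obtain a loss that is bounded below, use the envelope of $\max\{\widetilde F,0\}$. It satisfies Assumption 5.1 with $L=1$. For $y_1$ large enough, $\widetilde F$ has the lead required by Lemma A.1 at all points within distance $\rho$ of the iterates above. The run and its loss values are then unchanged. □
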